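\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Emax}{E_{\mathrm{max}}}
\newcommand{\IGPT}{\ensuremath{\mathcal{IGP}}\text{-T}}

\title{Large Average Subtensor Problem: Connectivity, Percolation, and the Greedy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $k\times\cdots\times k$ subtensors of an order-$p$ Gaussian tensor of side $N$ whose average is at least $\gamma$ times the ground-state value. We ask how far one can travel within this set by exchanging one index at a time. For every $p\ge2$, whenever $k$ and $N/k$ are large, there are two sharp thresholds. The set is connected for $\gamma<1/\sqrt p$ and disconnected for $1/\sqrt p<\gamma<1$. It continues to percolate up to $\gamma^*=2\sqrt p/(p+1)$, the value attained by the incremental greedy algorithm, and no further.

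More precisely, below $\gamma^*$ the greedy output lies on a path that renews all its indices $(N/k)^{\Omega(1)}$ times, and a solution can follow the tensor while it is gradually resampled $N$ times. Above $\gamma^*$, every path has bounded diameter when measured in correlation lengths, and no path survives more than a constant number of resamplings. This holds for paths of any length, chosen with unlimited computation and with knowledge of all future tensors. The proof is an amortized first moment argument.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $\A\in(\mathbb R^N)^{\otimes p}$ have i.i.d.\ standard normal entries. A \emph{subtensor} is a tuple $\I=(I_1,\dots,I_p)$ of $k$-subsets of $[N]$. The large average subtensor problem, introduced by Hegade and K{\i}z{\i}lda\u{g}~\cite{HK25} and independently in~\cite{EMPZ25}, asks for a subtensor on which $\A$ has a large average. The scale of the optimum is
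\[
\Emax=\sqrt{\frac{2p}{k^p}\log\binom Nk},
\]
and we call $\I$ \emph{$\gamma$-good} if its average is at least $\gamma\Emax$. For small $k$, it is shown in~\cite{HK25} that a greedy algorithm, \IGPT, reaches the level
\[
\gamma^*:=\frac{2\sqrt p}{p+1}.
\]
The same paper proves a multi Overlap Gap Property (OGP) for large $p$ along the interpolation $\cos(\tau)\A^{(0)}+\sin(\tau)\A^{(1)}$, as an obstruction to stable algorithms.

Arguments of this type run an algorithm along the interpolation and obtain slowly moving sequences of good subtensors. Such a sequence makes sense without any algorithm, in a moving tensor or in a fixed one. This suggests a question about the landscape alone:
\begin{center}
\emph{Up to which level can a subtensor travel far, one index at a time, while remaining good?}
\end{center}
We show that the answer is exactly $\gamma^*$, for every $p\ge 2$ and all $1\ll k\ll N$. We also show that the good subtensors stop forming a single cluster strictly earlier, at $1/\sqrt p$.

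\subsection{Connections to Well-Connected Clusters}
In the binary perceptron, efficient algorithms succeed although typical solutions are isolated. The usual explanation is that they find rare, well-connected clusters~\cite{BIL15}. Abbe, Li and Sly~\cite{ALS22} proved such a statement at small constraint density. In the physics literature, the onset of hardness is often associated with the disappearance of extended connected sets of solutions; see~\cite{Bar25,KD25}. For random $k$-SAT, connectivity of almost all solutions up to the asymptotic reconstruction threshold was recently proved in~\cite{WYYZ26}.

To identify an algorithmic threshold with a percolation threshold, one has to exclude \emph{all} extended paths above it, however rare and however long. We do this for subtensors.

\subsection{Submatrices and Subtensors: Prior Work}
For $p=2$, measure averages in units of $\sqrt{2\log(N/k)/k}$. For small $k$ the optimum is $\sqrt2$~\cite{BDN17}. Gamarnik and Li~\cite{GL18} showed that the alternating algorithm $\mathcal{LAS}$ of~\cite{SWPN09} reaches $1$ for fixed $k$, and that their incremental greedy procedure reaches $4/3$. They also found that the set of pairwise overlaps achievable in expectation disconnects at $5\sqrt2/(3\sqrt3)\approx1.36$. In~\cite[Section~1.2]{HK25} this is described as a connectivity transition of the set of submatrices itself. Our results show that, under single exchanges, that set disconnects at $1$ and stops percolating at $4/3$.

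Bhamidi, Gamarnik and Gong~\cite{BGG25} analyzed the greedy algorithm for $k=N^{o(1)}$. Using the branching OGP of Huang and Sellke~\cite{HS25}, they proved that no online algorithm beats $\gamma^*$. Replica computations~\cite{EKPZ24,EMPZ25} predict that typical solutions freeze at $1/\sqrt p$. The authors of~\cite{EMPZ25} also looked for a change in the clusters at $\gamma^*$ through a Franz--Parisi analysis of the matrix case, and found none.

\section{Overview of Our Results}
The order $p\ge2$ and the level $\gamma>0$ are fixed throughout.

\begin{assumption}\label{asm}
We have $k\ge K$ and $N\ge Kk$ for a sufficiently large constant $K=K(p,\gamma)$.
\end{assumption}
This covers every $k\to\infty$ with $k=o(N)$, as well as $k=\alpha N$ for small $\alpha$. An event holds \emph{w.h.p.} if its probability is at least $1-\binom Nk^{-c}$ for a constant $c>0$ that does not depend on $k$ or $N$.

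\paragraph{Absence of Percolation} Our main result is an obstruction above $\gamma^*$.
\begin{theorem}[Informal, see Theorem~\ref{thm:above}]
For $\gamma>\gamma^*$, every path of $\gamma$-good subtensors spans only a bounded number of correlation lengths. In particular, no such path can follow the tensor through more than a bounded number of resamplings.
\end{theorem}

\paragraph{Percolation} The obstruction is sharp.
\begin{theorem}[Informal, see Theorem~\ref{thm:below}]
For $\gamma<\gamma^*$, the output of \IGPT\ is the start of $\gamma$-good paths spanning many correlation lengths, both in a fixed tensor and in a moving one.
\end{theorem}

\paragraph{Connectivity} Joining all solutions to each other requires a lower level.
\begin{theorem}[Informal, see Theorem~\ref{thm:conn}]
The threshold for connectivity of the set of $\gamma$-good subtensors is $1/\sqrt p$.
\end{theorem}

\paragraph{Comparison with the Branching OGP} The branching OGP of~\cite{BGG25} forbids a certain tree of good subtensors above $\gamma^*$. An online algorithm produces that tree because it can be rerun on many continuations of its input. A path chosen after seeing all the data cannot be rerun, and need not contain such a tree. The branching OGP therefore does not control paths. For sparse independent sets, Wein~\cite{Wei22} extracts a sharp forbidden structure from one long interpolation path by selecting solutions that each bring enough new vertices; see also~\cite{BH22}. We also extract a forbidden structure from a path. However, the new indices of a good subtensor may contribute nothing to its sum, so our selection has to be revised repeatedly.

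\paragraph{Notation} Put $L=\log(N/k)$, $\Lambda=kL$ and $\kappa=2p/(p+1)=\sqrt p\,\gamma^*$. An \emph{index} is an element $(j,i)$ of $[p]\times[N]$, and $j$ is its \emph{mode}. We identify a set $S$ of indices with a tuple $(S_1,\dots,S_p)$ of subsets of $[N]$. It is \emph{admissible} if all $|S_j|\le k$, and its set of entries is $[S]=S_1\times\dots\times S_p$. For $E\subset[N]^p$ let $v(E)=|E|/k^p$.

\section{Absence of Percolation Above the Greedy Threshold}\label{sec:above}
We treat fixed and moving tensors together. Let $\A^{(0)}=\A,\A^{(1)},\dots$ be i.i.d., and concatenate the interpolations between them:
\[
\A(n+s)=\cos\frac{\pi s}{2}\,\A^{(n)}+\sin\frac{\pi s}{2}\,\A^{(n+1)},\qquad n\in\mathbb Z_{\ge0},\quad 0\le s\le1 .
\]
The correlation $c(t,t')$ between an entry of $\A(t)$ and the same entry of $\A(t')$ is nonnegative. It is at least $1-\pi^2(t-t')^2/8$, and it vanishes for $|t-t'|\ge2$.

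Let $\T=\frac1k\mathbb Z\cap[0,N]$. A \emph{state} is a pair $x=(t,\I)$ with $t\in\T$. It is $\gamma$-good if $\I$ is $\gamma$-good for $\A(t)$. The averages of two fixed states have correlation
\[
R(x,x')=c(t,t')\prod_{j=1}^p\frac{|I_j\cap I_j'|}{k}.
\]

\begin{definition}
An \emph{$\eta$-path} is a finite sequence of states in which each step changes the time by at most $\eta$ and replaces at most $\eta k$ indices. In a \emph{swap path}, each step is a \emph{swap} (one index is replaced by another of the same mode), a \emph{tick} ($t$ increases by $1/k$), or idle. A path is $\gamma$-good if all its states are, and \emph{static} if $t=0$ throughout.

Join two positions of a path by an edge if their states satisfy $R>\rho$. The \emph{$\rho$-reach} of the path is the diameter of this graph.
\end{definition}
Reach measures extent in correlation lengths. A path that keeps a macroscopic core has reach at most one for small $\rho$, however long it is. Note that the $\rho$-reach is at least the $0$-reach, and that a swap path is an $\eta$-path once $k\ge1/\eta$.

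\begin{theorem}\label{thm:above}
Let $\gamma>\gamma^*$. There are $\eta,\rho>0$ and $M\in\mathbb N$, depending only on $p$ and $\gamma$, such that w.h.p.\ every $\gamma$-good $\eta$-path has $\rho$-reach at most $M$. On this event, every such path also has the following properties.
\begin{itemize}
\item[(a)] The times of any two of its states differ by at most $2M$.
\item[(b)] If it never reinserts a discarded index, then it visits at most $M$ subtensors that pairwise share no entry.
\end{itemize}
\end{theorem}
There is no restriction on the number of steps, or on how many of them are taken per unit of time.

\begin{remark}
A single leg of the interpolation does not suffice in general. By Lemma~\ref{lem:ground} below, a maximizer for $\A(1/2)$ is $(1-o(1))$-good as $k,N/k\to\infty$. For $t\in[0,1]$ we have $\A(t)=\cos\psi\,\A(1/2)+\sin\psi\,\A'$, with $|\psi|\le\pi/4$ and $\A'$ independent of $\A(1/2)$. So this subtensor stays $(1/\sqrt2-o(1))$-good on $[0,1]$ without moving, and $1/\sqrt2>\gamma^*$ for $p\ge6$.
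\end{remark}

\subsection{Proof Overview for Theorem~\ref{thm:above}}
A union bound over paths fails, since they can be arbitrarily long and can reuse the same large entries many times. Instead we walk along the path and keep a bounded summary of its past, a \emph{stack} of small disjoint groups of indices. Each group has a \emph{gain}: a log-likelihood ratio for some entries involving it, minus the entropy of choosing it, minus a small fee. Comparing entropy with cost along the ways of assembling a structure is in the spirit of Rossman's bottleneck argument for cliques~\cite{Ros08}.

\paragraph{First Moment Bounds} A stack whose partial sums of gains stay above a fixed floor has bounded height. Moreover, no stack of bounded height has many nearly uncorrelated extensions with substantial gain.

\paragraph{Rebuilding the Stack} If a subtensor beats the greedy value, then in \emph{every} ordering of its indices some final segment has substantial gain. This is where $\gamma^*$ enters. We order the current subtensor as in the stack, and replace the top of the stack by such a segment. Its gain pays for the next step of the path, so the floor is never crossed. A pigeonhole argument on the heights at which the stack is cut then bounds the reach.

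\section{Percolation Below the Greedy Threshold}
We recall \IGPT\ from~\cite{GL18,HK25}. Fix disjoint sets $P_1,\dots,P_k\subset[N]$ of size $\lfloor N/k\rfloor$, and start from empty sets $I_1,\dots,I_p$. In round $i$, for $j=1,\dots,p$ in turn, add to $I_j$ the element of $P_i$ that maximizes the sum of $\A$ over the resulting box. Ties are broken by a fixed rule.

\begin{theorem}\label{thm:below}
Let $\gamma<\gamma^*$. There is $c=c(p,\gamma)>0$ such that w.h.p.\ the output of \IGPT\ on $\A$, at time $0$, is the first state of
\begin{itemize}
\item[(a)] a $\gamma$-good swap path that reaches time $N$, and
\item[(b)] a static $\gamma$-good swap path of $0$-reach at least $(N/k)^c$.
\end{itemize}
Both paths can be computed in polynomial time. The first has $O(kN)$ steps and is built without looking ahead in time.
\end{theorem}

\paragraph{Proof Sketch} Cut the subtensor into a constant number of blocks, in the order in which they were chosen. Each block is reselected greedily whenever the earlier blocks, or the tensor, have changed slightly. The blocks thus turn over at geometrically increasing speeds, like the digits of a counter, and every state is nearly a greedy output. See Section~\ref{sec:pfbelow}.

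\section{Connectivity Threshold}
Let $\mathcal G_\gamma$ be the graph on the $\gamma$-good subtensors of $\A$ whose edges are swaps.

\begin{theorem}\label{thm:conn}
If $\gamma<1/\sqrt p$, then w.h.p.\ $\mathcal G_\gamma$ is nonempty and connected. If $1/\sqrt p<\gamma<1$, then w.h.p.\ $\mathcal G_\gamma$ has more than one component.
\end{theorem}
This threshold agrees with the freezing point predicted in~\cite{EKPZ24,EMPZ25}. The first assertion covers all good subtensors, including atypical ones. The second follows from a local barrier estimate of the kind used in~\cite{ACO08}. See Section~\ref{sec:pfconn}.

\section{Open Questions and Future Work}
\paragraph{Disjoint Endpoints} Theorem~\ref{thm:above} allows bounded excursions. Can a static $\gamma$-good swap path with $\gamma>\gamma^*$ join two subtensors with no common index? Our argument does not decide this.

\paragraph{Speed Near the Threshold} The number of swaps per unit time in our construction blows up as $\gamma\uparrow\gamma^*$. What is the least possible rate?

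\paragraph{Fixed Density and Large $p$} The constant in Assumption~\ref{asm} depends on $p$. We do not treat $k=\alpha N$ with $\alpha$ fixed and $p\to\infty$.

\section{Proofs}
For $E\subset[N]^p$ set
\[
H_t(E)=\frac{1}{\sqrt{2k^{p+1}L}}\sum_{e\in E}\A(t)_e ,
\]
and write $H_t(S)=H_t([S])$ and $H=H_0$. These variables are centered and jointly Gaussian, with
\begin{equation}\label{eq:cov}
\E\bigl[H_t(E)H_{t'}(E')\bigr]=\frac{c(t,t')\,v(E\cap E')}{2\Lambda}.
\end{equation}
Since $\Lambda\le\log\binom Nk\le\Lambda+k$, there is a deterministic $\vartheta\in[1,\sqrt{1+1/L}]$ such that
\begin{equation}\label{eq:good}
(t,\I)\text{ is $\gamma$-good}\iff H_t(\I)\ge\vartheta\gamma\sqrt p .
\end{equation}
All auxiliary constants are chosen before $K$. We may therefore take $k$ and $L$ as large as needed in terms of them. In particular, $k$ and $\log|\T|\le L+\log(2k^2)$ are arbitrarily small fractions of $\Lambda$.

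\subsection{Proof of Theorem~\ref{thm:above}}
Fix $\epsilon\in(0,1/2]$ with $\gamma\sqrt p\ge\kappa+2\epsilon$, and set
\begin{gather*}
\eta=\frac\epsilon2,\qquad \phi=\frac{\eta^2}{3p},\qquad J=\Bigl\lceil\frac{2(p+2)}{\phi}\Bigr\rceil,\\
m=\Bigl\lceil\frac{J+2}{\epsilon}\Bigr\rceil,\qquad \rho=\Bigl(\frac{\epsilon}{pm}\Bigr)^2,\qquad M=(4m)^J .
\end{gather*}
For $u\in[0,1]$ let $\omega(u)=\max\{u^{(p-1)/2},\epsilon/p\}$.

\paragraph{Layers and Stacks} A \emph{layer} is a triple $(t,S,Y)$, where $t\in\T$, $S$ is admissible, and $Y$ is a set of at most $\eta k$ indices. Its \emph{shell} is $E=[S]\setminus[S\setminus Y]$. Its \emph{weight} is $w=1/\omega(|S|/(pk))\le p/\epsilon$, and its \emph{price} is $|Y|/k+\phi\le\epsilon$. Its \emph{gain} is
\[
g=2wH_t(E)-w^2v(E)-\Bigl(\frac{|Y|}{k}+\phi\Bigr).
\]
A \emph{stack} of height $h\ge0$ is a sequence of layers $(t_i,S_i,Y_i)_{1\le i\le h}$ such that the $Y_i$ are disjoint and
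\[
S_i\subset Q_i:=Y_1\cup\dots\cup Y_i\qquad\text{for all }i .
\]
Every entry of the $i$th shell has all its indices in $Q_i$ and at least one in $Y_i$. Hence the shells of a stack are disjoint.

A stack \emph{covers} $\I$ if $\I\subset Q_h$. It is \emph{solvent} if $g_1+\dots+g_i\ge-(p+1)$ for all $i\le h$. A \emph{run} on a stack $\Sigma$, ending at the state $(t,\I)$, is a nonempty sequence of layers that extends $\Sigma$ to a stack of height less than $J$, such that each of these layers has time $t$ and $S\subset\I$, and the last one has $S=\I$. The gain and price of a sequence of layers are the sums over its layers.

\begin{lemma}\label{lem:first}
With probability at least $1-2e^{-\Lambda}$, the following hold.
\begin{itemize}
\item[(i)] Every solvent stack has height less than $J$.
\item[(ii)] No stack has $m$ runs, each of gain at least $\epsilon$, whose end states pairwise satisfy $R\le\rho$.
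\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:cov}, any fixed family of layers satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\Lambda\sum_ig_i\Bigr)=\exp\Bigl(-\Lambda\sum_i\mathrm{price}_i+\Lambda\sum_{i\ne i'}w_iw_{i'}c(t_i,t_{i'})v(E_i\cap E_{i'})\Bigr).
\end{equation}
Fix a stack of height less than $J$, and consider all layers that may be put on top of it. Given $Y$, there are at most $2^{Jk}$ choices of $S$. Also $\sum_Ye^{-|Y|L}\le(1+k/N)^{pN}\le e^{pk}$. Thus
\begin{equation}\label{eq:count}
\sum_{\text{next layers}}e^{-\Lambda\cdot\mathrm{price}}\le|\T|\,2^{Jk}e^{pk}e^{-\phi\Lambda}\le e^{-\phi\Lambda/2}.
\end{equation}

(i) For a stack, the cross terms in~\eqref{eq:mgf} vanish. By Markov's inequality and~\eqref{eq:count}, the expected number of stacks of height $J$ with gain at least $-(p+1)$ is at most $e^{(p+1)\Lambda-J\phi\Lambda/2}\le e^{-\Lambda}$. This suffices, because an initial segment of a solvent stack is solvent.

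(ii) Prices are at most $1$, so by~\eqref{eq:count} there are at most $e^\Lambda$ choices for each layer. There are therefore at most $e^{J\Lambda}$ stacks of height less than $J$. For each of them,~\eqref{eq:count} also gives
\[
\sum_{\text{runs}}e^{-\Lambda\cdot\mathrm{price}}\le\sum_{r\ge1}e^{-r\phi\Lambda/2}\le1 .
\]
The shells of a run ending at $(t,\I)$ are disjoint subsets of $[\I]$. So for $m$ runs whose end states pairwise satisfy $R\le\rho$, the sum over $i\neq i'$ in~\eqref{eq:mgf} is at most $m^2(p/\epsilon)^2\rho=1$. By Markov's inequality, (ii) fails with probability at most $e^{J\Lambda+\Lambda-m\epsilon\Lambda}\le e^{-\Lambda}$.
\end{proof}

The rest of the proof is deterministic. We work on the event of Lemma~\ref{lem:first}.

\begin{lemma}\label{lem:rebuild}
Let $\Sigma$ be a solvent stack of height $h$ covering $\I$, and suppose $H_t(\I)\ge\kappa+2\epsilon$. Then there are $j<h$ and a run on the first $j$ layers of $\Sigma$ that ends at $(t,\I)$, has gain at least $\epsilon$, and together with these $j$ layers forms a solvent stack.
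\end{lemma}
\begin{proof}
Choose $0=i_0<i_1<\dots<i_r=h$, with $r$ minimal, such that each set $Y'_l=\I\cap(Q_{i_l}\setminus Q_{i_{l-1}})$ has size at most $\eta k$. The choice $i_l=l$ shows that this is possible. By minimality, any two consecutive sets have more than $\eta k$ elements in total. Hence $r\le2p/\eta+1\le3p/\eta$.

Let $S'_l=\I\cap Q_{i_l}$, and let $g'_l$ be the gain of the layer $(t,S'_l,Y'_l)$. The shells $[S'_l]\setminus[S'_{l-1}]$ partition $[\I]$. With $u_l=|S'_l|/(pk)$, $V_l=v([S'_l])$ and $\omega_l=\omega(u_l)$, we obtain
\begin{equation}\label{eq:weighted}
\sum_{l=1}^r\omega_lg'_l=2H_t(\I)-\sum_{l=1}^r\frac{V_l-V_{l-1}}{\omega_l}-p\sum_{l=1}^r\omega_l(u_l-u_{l-1})-\phi\sum_{l=1}^r\omega_l .
\end{equation}
The AM--GM inequality gives $V_l\le u_l^p$, with equality for $l=0$ and $l=r$. Since $1/\omega_l$ is nonincreasing, summation by parts yields
\[
\sum_l\frac{V_l-V_{l-1}}{\omega_l}\le\sum_l\frac{u_l^p-u_{l-1}^p}{\omega_l}\le\int_0^1\frac{pu^{p-1}}{u^{(p-1)/2}}\,du=\kappa .
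\]
Next, $\omega$ is nondecreasing with values in $[0,1]$, and $u_l-u_{l-1}\le\eta/p$. So
\[
p\sum_l\omega_l(u_l-u_{l-1})\le p\int_0^1\omega(u)\,du+\eta\le\kappa+\epsilon+\eta .
\]
Finally, $\phi\sum_l\omega_l\le\phi r\le\eta$. Thus~\eqref{eq:weighted} is at least $2H_t(\I)-2\kappa-2\epsilon\ge\epsilon$.

Put $G_l=g'_l+\dots+g'_r$. The left side of~\eqref{eq:weighted} equals
\[
\omega_1G_1+\sum_{l\ge2}(\omega_l-\omega_{l-1})G_l,
\]
which is a convex combination because $\omega_r=1$. So if $a$ maximizes $G_a$, then $G_a\ge\epsilon$. Moreover, $g'_a+\dots+g'_l=G_a-G_{l+1}\ge0$ for $a\le l<r$.

Take $j=i_{a-1}$, and put the layers $(t,S'_l,Y'_l)$, $a\le l\le r$, on top of the first $j$ layers of $\Sigma$. These sets $Y'_l$ are disjoint from each other and from $Q_j$, and $S'_l\subset Q_j\cup Y'_a\cup\dots\cup Y'_l$. So the result is a stack. It is solvent, since the new layers have nonnegative partial sums. Its height is less than $J$ by Lemma~\ref{lem:first}(i), and $S'_r=\I$. Hence the new layers form the required run.
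\end{proof}

\paragraph{Following the Path} Let $x_n=(t_n,\I_n)$, $n=0,1,\dots$, be a $\gamma$-good $\eta$-path. By~\eqref{eq:good}, $H_{t_n}(\I_n)\ge\kappa+2\epsilon$ for all $n$. We construct solvent stacks $\Sigma_n$ covering $\I_n$. We will use layers of the form $(0,\varnothing,Y)$, whose gain is minus their price.

For $\Sigma_0$, split $\I_0$ into at most $3p/\eta$ sets $Y$ of size at most $\eta k$, and use the layers $(0,\varnothing,Y)$. Their total price is at most $p+\eta$, so $\Sigma_0$ is solvent.

Given $\Sigma_n$, apply Lemma~\ref{lem:rebuild} to $x_n$, and call the resulting number $j_n$ the \emph{cut} at position $n$. The new stack covers $\I_n$, is solvent, and has gain at least $-(p+1)+\epsilon$. If $x_n$ is not the last state, let $Y$ be the set of indices of $\I_{n+1}$ not yet covered. Then $|Y|\le\eta k$. Put $(0,\varnothing,Y)$ on top to obtain $\Sigma_{n+1}$. Its price is at most $\epsilon$, so $\Sigma_{n+1}$ is solvent.

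\paragraph{Bounding the Reach} Consecutive states satisfy $R\ge(1-\pi^2\eta^2/8)(1-\eta)>\rho$. Fix a position of the path, and let $D(n)$ be the distance from it to position $n$ in the graph defining the $\rho$-reach. Then $|D(n+1)-D(n)|\le1$. Also, $|D(n)-D(n')|\ge2$ implies $R(x_n,x_{n'})\le\rho$.

Let $M_j$ be the largest number of distinct values taken by $D$ on an interval of positions whose cuts are all at least $j$. Since all cuts are less than $J$, we have $M_J=0$. We claim that
\begin{equation}\label{eq:rec}
M_j\le2m(2M_{j+1}+1),\qquad 0\le j<J .
\end{equation}
Consider such an interval. If none of its cuts equals $j$, then $D$ takes at most $M_{j+1}$ values on it. Otherwise, observe that the first $j$ layers of the stack do not change during the interval. Each position $n$ with $j_n=j$ supplies a run on these same layers, ending at $x_n$, with gain at least $\epsilon$. If $D$ took $2m$ values at such positions, then $m$ of these values would have the same parity, contradicting Lemma~\ref{lem:first}(ii).

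The remaining positions form maximal subintervals with cuts at least $j+1$, each adjacent to a position with cut $j$. On such a subinterval $D$ takes at most $M_{j+1}$ values, so it stays within $M_{j+1}$ of its value at that adjacent position. This proves~\eqref{eq:rec}.

It follows that $M_j+1\le4m(M_{j+1}+1)$, and so $M_0\le M$. Thus $D\le M$ on the whole path. As the fixed position was arbitrary, the $\rho$-reach is at most $M$.

For (a), note that the times at the two ends of an edge differ by less than $2$. For (b), the two ends of an edge share an entry. If indices are never reinserted, this entry belongs to every subtensor between them. So in a family of at least two subtensors on the path that pairwise share no entry, each edge spans at most one member. The first and last members are linked by at most $M$ edges, and these edges together span all members. \qed

\subsection{Proof of Theorem~\ref{thm:below}}\label{sec:pfbelow}
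In this subsection $\epsilon\in(0,1/2)$ is a new small constant. For an admissible $S$ and an index $x$ of mode $j$, let $S(x)$ be the slice obtained from $S$ by replacing $S_j$ with $\{x\}$. If $S\cup\{x\}$ is admissible and $x\notin S$, then $H_t(S\cup\{x\})=H_t(S)+H_t(S(x))$.

\begin{lemma}\label{lem:unif}
There is $C=C(p)$ such that w.h.p.\ the following hold for all $t,t'\in\T$, all admissible $S,S'$ and all modes $j$.
\begin{itemize}
\item[(i)] $|H_t(S)-H_{t'}(S')|\le C\bigl(|t-t'|+\sqrt{|S\triangle S'|/k}\bigr)$.
\item[(ii)] At least $ke^{\epsilon L}$ indices $x$ of mode $j$ satisfy
\[
H_t(S(x))\ge\frac{1-\epsilon}{k}\prod_{l\ne j}\sqrt{|S_l|/k}.
\]
\item[(iii)] If $S$ and $S'$ differ only in mode $j$ and $|S_j|=|S'_j|$, then they are joined by at most $k$ swaps along which $H_t\ge\min\{H_t(S),H_t(S')\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) There are at most $(eN/k)^{pk}\le e^{2p\Lambda}$ admissible sets. By~\eqref{eq:cov} and a union bound, outside an event of probability $2(N+1)e^{-p\Lambda}$ we have $|H_n(S)|\le\sqrt{3p\,v([S])}$ for all admissible $S$ and all integers $0\le n\le N$. Then $t\mapsto H_t(S)$ is $\pi\sqrt{3p}$-Lipschitz, and $|H_t(S)|\le2\sqrt{3p\,v([S])}$. Changing one mode at a time writes $H_t(S)-H_t(S')$ as a signed sum over $2p$ admissible boxes, each with $v\le|S\triangle S'|/k$.

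(ii) The claim is trivial if $S_l$ is empty for some $l\ne j$. Otherwise the number of such indices is binomial, with mean
\[
N\,\mathbb P\bigl[\mathcal N(0,1)\ge(1-\epsilon)\sqrt{2L}\bigr]\ge2ke^{\epsilon L}.
\]
By Chernoff's bound, it is below $ke^{\epsilon L}$ with probability at most $\exp(-ke^{\epsilon L}/4)$. This beats the $p|\T|e^{2p\Lambda}$ choices of $(j,t,S)$.

(iii) Pair the elements of $S\setminus S'$ with those of $S'\setminus S$. The effects of these swaps on $H_t$ are additive. Perform those with a positive effect first.
\end{proof}

Let $f(u)=\kappa u^{(p+1)/2}$, so that $f'(u)=pu^{(p-1)/2}$. Say that $\I$ has \emph{deficit at most $\mu\ge0$} if each $I_j$ can be ordered so that the corners $\I^i$, formed by the first $i$ indices of every mode, satisfy
\[
H(\I^i)\ge f(i/k)-\mu,\qquad0\le i\le k .
\]

\begin{proposition}\label{prop:lift}
On the event of Lemma~\ref{lem:unif}, let $\I$ have deficit at most $\mu$. Then there are swap paths starting at $(0,\I)$, along which $H_t\ge\kappa-\mu-8\epsilon$, of each of the following kinds:
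\begin{itemize}
\item[(a)] a path with $O(kN)$ steps that reaches time $N$;
\item[(b)] a static path of $0$-reach at least $e^{\epsilon L/2}$;
\item[(c)] a static path ending at any prescribed $\I'$ of deficit at most $\mu$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix a large integer $q=q(p,\epsilon)$, and let $k_\ell=\lfloor\ell k/q\rfloor$. For $d=p\ell+j\le pq$ with $0\le j<p$, a set has \emph{shape $d$} if its first $j$ modes have size $k_{\ell+1}$ and the others have size $k_\ell$. Shape $0$ is the empty set, and shape $pq$ is a subtensor.

Shape $d+1$ arises from shape $d$ by adding a \emph{block} of $k_{\ell+1}-k_\ell$ indices of mode $j+1$. If the block consists of indices from Lemma~\ref{lem:unif}(ii), then adding it increases $H_t$ by at least
\[
a_{d+1}:=(1-\epsilon)\,\frac{k_{\ell+1}-k_\ell}{k}\Bigl(\frac{k_\ell}{k}\Bigr)^{(p-1)/2}.
\]
Let $\alpha_d=a_1+\dots+a_d$. Comparing with a Riemann sum for $f'$ gives
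\[
|\alpha_d-f(k_\ell/k)|\le2\epsilon+4p/q\le3\epsilon .
\]
The corner of $\I$ of shape $d$ differs from $\I^{k_\ell}$ in at most $2pk/q$ indices. For large $q$, Lemma~\ref{lem:unif}(i) therefore shows that its value is at least $\alpha_d-\mu-4\epsilon$. The same holds for $\I'$. Put
\[
h_d=\alpha_d-\mu-4\epsilon-\frac{d\epsilon}{pq},
\]
so that $h_0\le0$ and $h_{pq}\ge\kappa-\mu-8\epsilon$. Fix $\theta\in(0,1)$ with $C(\theta+\sqrt{2\theta})\le\epsilon/(pq)$.

We construct swap paths $\Gamma_d$ of sets of shape $d$, starting at the corner of $\I$, along which $H_t\ge h_d$. In case (c), $\Gamma_d$ will end at the corner of $\I'$. The path $\Gamma_0$ stays at the empty set. It consists of $Nk$ ticks in case (a), of $nk$ idle steps with $n=\lceil e^{\epsilon L/2}\rceil$ in case (b), and of no steps in case (c).

To obtain $\Gamma_{d+1}$, follow $\Gamma_d$ step by step while carrying an additional block $Z$. Initially $Z$ is the next block of $\I$. If $\Gamma_d$ swaps in an index of $Z$, let the outgoing index take its place in $Z$, so that the union does not change. At the start, and after every $\lfloor\theta k\rfloor$ steps of $\Gamma_d$, pause and \emph{refresh} $Z$. That is, replace it by a block of indices outside the current set $S$ of $\Gamma_d$ that satisfy Lemma~\ref{lem:unif}(ii) for $S$ at the current time. In case (c), finish by replacing $Z$ with the corresponding block of $\I'$.

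Just after a refresh, the value is at least $h_d+a_{d+1}=h_{d+1}+\epsilon/(pq)$. By Lemma~\ref{lem:unif}(i) and the choice of $\theta$, it remains at least $h_{d+1}$ until the next replacement of $Z$. Every replacement thus joins two sets of value at least $h_{d+1}$ that differ in one mode, and we carry it out by Lemma~\ref{lem:unif}(iii). This completes the induction. The lengths satisfy $|\Gamma_{d+1}|\le(1+2/\theta)|\Gamma_d|+2k$, so all of them are $O(|\Gamma_0|+k)$. The path $\Gamma_{pq}$ proves (a) and (c).

In case (b), require in addition that each refresh uses only indices that appear neither in $\I$, nor anywhere in $\Gamma_d$, nor earlier in $\Gamma_{d+1}$. This excludes $O(nk)$ of the at least $ke^{\epsilon L}$ candidates, so it is possible. Each index of $\Gamma_{pq}$ is now present during a single interval, which contains at most $k$ of the $nk$ steps inherited from $\Gamma_0$. States with $R>0$ share an index. Hence at least $n$ edges are needed to link the two ends of $\Gamma_{pq}$.
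\end{proof}

\begin{lemma}\label{lem:igp}
W.h.p.\ the output of \IGPT\ has deficit at most $4\epsilon$.
\end{lemma}
\begin{proof}
This is the analysis of~\cite{GL18,HK25,BGG25}, applied to all corners at once. Order the indices as they are selected. In round $i$ and mode $j$, the algorithm compares $\lfloor N/k\rfloor$ disjoint slices. Each consists of $n_{ij}=i^{j-1}(i-1)^{p-j}$ entries not examined before, where $0^0=1$. So the increments of the sum are independent, and each is distributed as $\sqrt{n_{ij}}$ times the maximum of $\lfloor N/k\rfloor$ standard normals. This maximum has mean at least $(1-\epsilon)\sqrt{2L}$. For $i\ge1$ it follows that
\[
\E H(\I^i)\ge(1-\epsilon)\frac pk\sum_{l=0}^{i-1}\Bigl(\frac lk\Bigr)^{(p-1)/2}\ge(1-\epsilon)f\Bigl(\frac{i-1}k\Bigr)\ge f\Bigl(\frac ik\Bigr)-3\epsilon .
\]
Since $\sum_{i,j}n_{ij}=k^p$, the variable $H(\I^i)$ is distributed as a $(2\Lambda)^{-1/2}$-Lipschitz function of i.i.d.\ standard normals. By Gaussian concentration, it falls $\epsilon$ below its mean with probability at most $e^{-\epsilon^2\Lambda}$. Take a union bound over $i\le k$.
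\end{proof}

Choose $\epsilon$ with $\gamma\sqrt p\le\kappa-13\epsilon$. Lemma~\ref{lem:igp} and Proposition~\ref{prop:lift}(a),(b) give paths along which $H_t\ge\kappa-12\epsilon$. They are $\gamma$-good by~\eqref{eq:good}. Each refresh only requires sorting $N$ slice sums of the current tensor, and in case (a) it uses only the steps already made. This proves Theorem~\ref{thm:below} with $c=\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:conn}}\label{sec:pfconn}
\paragraph{Connectivity Below $1/\sqrt p$} Choose $\epsilon$ with $\gamma\sqrt p\le1-10\epsilon$, and work on the event of Lemma~\ref{lem:unif}. Given any subtensor, replace its first mode by $k$ indices from part (ii) of that lemma. The result has $H\ge1-\epsilon$, so $\mathcal G_\gamma$ is nonempty. By part (iii), every vertex of $\mathcal G_\gamma$ is joined within $\mathcal G_\gamma$ to a subtensor $\I$ with $H(\I)\ge1-\epsilon$.

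Deleting the slice of smallest sum in a given mode never lowers the average. Doing so in all modes cyclically yields corners with
\[
H(\I^i)\ge(1-\epsilon)(i/k)^p\ge(i/k)^p-\epsilon .
\]
The function $f(u)-u^p$ is nondecreasing on $[0,1]$, so it is at most $\kappa-1$. Hence $\I$ has deficit at most $\kappa-1+\epsilon$. By Proposition~\ref{prop:lift}(c), any two such subtensors are joined by a static swap path along which $H\ge1-9\epsilon$. This path is $\gamma$-good by~\eqref{eq:good}.

\paragraph{Disconnection Above $1/\sqrt p$} We first bound the ground-state value within a subset of the indices.

\begin{lemma}\label{lem:ground}
Fix $\lambda\in(0,1]$, $\xi>0$, and a set $B\subset[N]$ of size $k\lfloor e^{\lambda L}\rfloor$. W.h.p.\ some subtensor with all $I_j\subset B$ has $H(\I)\ge\sqrt{p\lambda}-\xi$.
\end{lemma}
\begin{proof}
Compare $\sqrt{2\Lambda}\,H(\I)$ with $\Psi(\I)=(pk)^{-1/2}\sum_{x\in\I}z_x$, where the $z_x$ are i.i.d.\ standard normal. Both processes are centered with unit variance. With $r_j=|I_j\cap I_j'|/k$, their covariances satisfy $\prod_jr_j\le\frac1p\sum_jr_j$. So the first process has larger increments, and the Sudakov--Fernique inequality~\cite{AT07} gives $\sqrt{2\Lambda}\,\E\max H\ge\E\max\Psi$.

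Split $B$ into $k$ equal parts, and choose the largest $z_x$ in each part and each mode. This shows $\E\max\Psi\ge(1-o(1))\sqrt{2p\lambda\Lambda}$ as $L\to\infty$. Hence $\E\max H\ge\sqrt{p\lambda}-\xi/2$. By Gaussian concentration, $\max H$ falls $\xi/2$ below its mean with probability at most $e^{-\xi^2\Lambda/4}$.
\end{proof}

Let $b=\gamma\sqrt p\in(1,\sqrt p)$ and $s=\lfloor(1-1/b)k\rfloor/k$. Take $\xi>0$ small, with $\lambda:=(b+2\xi)^2/p<1$. Fix disjoint sets $B,B'\subset[N]$ of size $k\lfloor e^{\lambda L}\rfloor$. By Lemma~\ref{lem:ground}, w.h.p.\ each contains a subtensor with $H\ge b+\xi$, which is $\gamma$-good. A swap path from the first of these, $\I$, to the second must visit some $\I'$ with $|\I'\setminus\I|=sk$. It thus suffices to show that w.h.p.\ there is no pair $(\I,\I')$ with $\I$ inside $B$, $|\I'\setminus\I|=sk$, and $H(\I),H(\I')\ge b$.

For a fixed pair satisfying the first two conditions, let $R=v([\I\cap\I'])$. Then $1-s\le R\le e^{-s}$. Write
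\[
H(\I')=R\,H(\I)+U+U',\qquad U=H(\I\cap\I')-R\,H(\I),\qquad U'=H\bigl([\I']\setminus[\I]\bigr).
\]
By~\eqref{eq:cov}, $U$ and $U'$ are independent of $H(\I)$. Their variances are at most $1/(2\Lambda)$ and $s/(2\Lambda)$, respectively.

The variable $U$ is determined by the pair $(\I,\I\cap\I')$, for which there are at most $e^{p\lambda\Lambda+2pk}$ choices. Given this pair, there are at most $\binom{pN}{sk}\le e^{s\Lambda+pk}$ choices of $\I'$. Note that $p\lambda\Lambda+3pk\le(b+3\xi)^2\Lambda$. Let $\zeta=\sqrt{(b+4\xi)^2-b^2}$. The Gaussian tail bound gives
\begin{align*}
\mathbb P[H(\I)>b+4\xi]&\le e^{-(b+4\xi)^2\Lambda},\\
\mathbb P[H(\I)\ge b,\ U>\zeta]&\le e^{-(b+4\xi)^2\Lambda},\\
\mathbb P[H(\I)\ge b,\ U'>s+\zeta]&\le e^{-(b+4\xi)^2\Lambda-s\Lambda},
\end{align*}
where the last line uses $(s+\zeta)^2/s\ge s+\zeta^2$. By three union bounds, w.h.p.\ every such pair with $H(\I)\ge b$ satisfies
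\[
H(\I')\le b\Bigl(1-s+\frac{s^2}2\Bigr)+s+4\xi+2\zeta\le b-\frac{bs^2}{2}+4\xi+2\zeta .
\]
The second inequality uses $b-1\ge bs$. Since $s\ge(1-1/b)/2$, and $\zeta\to0$ as $\xi\to0$, the right side is less than $b$ for sufficiently small $\xi$. \qed

\end{document}
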